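# The Gap Dimension of a Network and the Approximability of Bi-objective Team Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A project needs one expert for each required skill, and a team is judged by its personnel cost and by the sum of the network distances between its members. Kargar, An and Zihayat gave a 2-approximation for a linear combination of these costs. We strengthen their theorem using a parameter of the network, its *α-gap dimension* $D$. For an instance with $N$ skill–expert pairs, our algorithm runs in time $N^{\tilde O((D+1)/\varepsilon^2)}$ times a polynomial and outputs a list of teams. Every team is matched by a listed team that is no more expensive and has at most $\min\{2,\alpha+\varepsilon\}$ times its communication cost. This gives polynomial-time approximation schemes for weighted minor-free networks and for $\ell_1$ and $\ell_2$ distances in any dimension. Under the Almost-Exponential Time Hypothesis, the factor $\alpha$ is optimal for every rational $\alpha\in(1,2]$. Under the same hypothesis, and for algorithms that tolerate arbitrarily small distortions of the distances, we classify all classes of metrics. A class has a polynomial-time scheme exactly when its α-gap dimension is bounded for each $\alpha>1$. It has a scheme running in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial exactly when it is doubling.

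## 1 Introduction

Staffing a project from a social network involves two competing costs: experts must be paid, and they must communicate. Kargar, An and Zihayat [18] model the first by node weights and the second by shortest-path distances. Their main result (Theorem 2 of [18]) approximates any weighted sum of the two costs within a factor of 2. That guarantee takes no account of the structure of the network, and it cannot enforce a budget.

In this paper we ask when a better guarantee is possible. The answer depends on a multiplicative version of the VC dimension of balls. Roughly, the α-gap dimension $D$ is the largest number of experts on which every pattern of "near" and "far" occurs, where far means more than $\alpha$ times near. We prove three results.

1. **A stronger approximation theorem (Theorem 3).** Let $1\le\alpha\le3$, and let $N$ be the number of skill–expert pairs. We approximate the whole Pareto frontier with no loss in personnel cost and a factor $\min\{2,\alpha+\varepsilon\}$ in communication cost. The time is $N^{\tilde O((D+1)/\varepsilon^2)}$ times a polynomial in the input length. Every network has $D\le1$ at $\alpha=3$, so this contains the polynomial-time factor 2 of [18]. At $\alpha=1$ the time is always quasi-polynomial, and it is polynomial for minor-free networks and fixed $\varepsilon$.
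2. **Optimality of the factor (Theorem 1).** Assume the Almost-Exponential Time Hypothesis (Almost-ETH, stated in Section 3). For rational $1<\alpha\le2$, no constant ratio below $\alpha$ is possible in polynomial time, even when $D\le1$.
3. **A classification (Theorem 5).** For a class $\mathcal M$ of metrics, let $\alpha(\mathcal M)$ be the infimum of the $\alpha$ at which its gap dimension is bounded. Assume Almost-ETH, and require algorithms to tolerate some arbitrarily small distortion of the distances. Then the infimum of the polynomial-time ratios on $\mathcal M$ lies between $(2+\alpha(\mathcal M))/3$ and $\min\{2,\alpha(\mathcal M)\}$. In particular, a polynomial-time approximation scheme (PTAS) exists exactly when $\alpha(\mathcal M)=1$. A scheme with time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial exists exactly when $\mathcal M$ is doubling.

All algorithms are deterministic, and their guarantees are unconditional. The exponents are large, and we make no claim about practical speed.

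Section 2 reviews earlier work. Section 3 defines the problems and proves the lower bounds. Section 4 gives the algorithms, Section 5 applies them to classes of networks, and Section 6 concludes.

## 2 Related Work

Lappas, Liu and Terzi [21] introduced team formation in social networks. Kargar and An [17] proposed the sum of distances as the communication cost, and [18] added personnel costs. Bicriteria approximations for budgets and Pareto sets appear in [19]. Solano et al. [25] obtain the factor 2 for the sum of distances, and Felzenszwalb [15] obtains it with selection costs, by a method close to Gusfield's center star [16]. We know of no earlier characterization of the metrics on which the problem has an approximation scheme.

Schemes are known for related problems. Bender et al. [9] give a PTAS for choosing $k$ points with the least total pairwise $\ell_1$ distance in fixed dimension. Li, Ma and Wang [22] give one for consensus patterns under Hamming distance. Quasi-polynomial schemes are known for free games, with additive error [1], and for max-sum dispersion [3]. Abbasi et al. [2] give a sufficient condition on a class of metrics for parameterized clustering schemes.

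Several of our tools are borrowed. Enumerating a sample and then solving a linear program is the method of Arora, Karger and Karpinski [8]. Our rounding is a form of pipage rounding [4], and concavity of distance sums was used for diversity maximization in [11]. The gap dimension is a multiplicative analogue of the fat-shattering dimension [20]. To sample without losing a constant factor in the gap, we use the disambiguation of partial concepts by Alon, Hanneke, Holzman and Moran [6]. Partial concepts were used for uniform convergence at the optimal additive scale in [5,7]. Our lower bounds use Manurangsi's theorem on dense subgraphs [23], the Nešetřil–Rödl theorem [24], and a gadget in the style of Feige's partition systems [14].

## 3 Problem Statement

A project requires $p\ge2$ skills, and $C_i\neq\emptyset$ is the set of experts with skill $i$. Put $X=\bigcup_iC_i$ and $N=\sum_i|C_i|$. Expert $e$ has cost $t(e)\ge0$. As in [18], the shortest-path distances $d$ are given as a table. Distinct experts may be at distance zero, and we still call $d$ a metric. We assume that distances are finite, since components can be treated separately. All data are rational, and $|I|$ is the length of the input.

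**Definition 1. (Team and Costs [18])** A *team* is a tuple $T=(e_1,\dots,e_p)$ with $e_i\in C_i$; repetitions are allowed. For $\lambda\in[0,1]$, let
$$PC(T)=\sum_it(e_i),\qquad SD(T)=\sum_{i<j}d(e_i,e_j),$$
$$ComCost(T)=(p-1)(1-\lambda)PC(T)+2\lambda\, SD(T).$$

*Problem 1.* **(Combined Cost)** Given $\lambda$, find a team minimizing $ComCost$.

*Problem 2.* **(Pareto List)** Find a *ρ-list*: a list that contains, for every team $T^*$, a team $T$ with $PC(T)\le PC(T^*)$ and $SD(T)\le\rho\,SD(T^*)$.

A ρ-list contains a ρ-approximation to Problem 1 for every $\lambda$. It also contains a ρ-approximation to the least communication cost under any feasible personnel budget, without exceeding that budget.

**Definition 2. (Gap Dimension)** Let $\alpha\ge1$. Points $x_1,\dots,x_k$ of a metric space $X$ are *α-shattered* if there are radii $r_i\ge0$ such that every $A\subseteq\{1,\dots,k\}$ has a witness $y_A\in X$ with
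$$d(x_i,y_A)\le r_i\quad(i\in A),\qquad d(x_i,y_A)>\alpha r_i\quad(i\notin A).$$
The supremum of such $k$ is $\dim_\alpha(X)$. It is nonincreasing in $\alpha$.

We say that $(X,d)$ *embeds with distortion γ* in $(Y,d')$ if there are a map $f:X\to Y$ and a scale $\tau>0$ with $\tau d'(fx,fy)\le d(x,y)\le\gamma\tau d'(fx,fy)$ for all $x,y$.

**Lemma 1.**
*(a) The radii of α-shattered points satisfy $(\alpha-1)r_j<2r_i$ for $i\ne j$.*
*(b) $\dim_3(X)\le1$ and $\dim_1(X)\le\log_2|X|$.*
*(c) If $X$ embeds in $Y$ with distortion γ, then $\dim_{\gamma\alpha}(X)\le\dim_\alpha(Y)$.*

*Proof.* The path $x_j,y_{\{i,j\}},x_i,y_{\{i\}}$ gives $\alpha r_j<r_j+2r_i$, which is (a). For $\alpha=3$ and $k\ge2$, this would give both $r_1<r_2$ and $r_2<r_1$. The $2^k$ witnesses are distinct, which completes (b). For (c), apply $f$ to the points and witnesses and use the radii $r_i/\tau$. ∎

**Definition 3. (Classes of Metrics)** Let $\mathcal M$ be a nonempty class of metric spaces.

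- Its *critical gap* is $\alpha(\mathcal M)=\inf\{\alpha\ge1:\sup_{Y\in\mathcal M}\dim_\alpha(Y)<\infty\}$, a number in $[1,3]$.
- It is *doubling* if, for some $\kappa$, every ball of radius $2r$ in every member is covered by $\kappa$ balls of radius $r$.
- $\mathcal M_\eta$ consists of the finite metrics that embed in a member with distortion $1+\eta$.
- Its *threshold* $\rho(\mathcal M)$ is the infimum of the $\rho\ge1$ such that, for some $\eta>0$, Problem 1 has a polynomial-time ρ-approximation on instances with metric in $\mathcal M_\eta$.

The class has a *robust PTAS* if $\rho(\mathcal M)=1$. It has a *robust fast scheme* if one algorithm, given $\varepsilon$, achieves ratio $1+\varepsilon$ on $\mathcal M_{\eta(\varepsilon)}$, for some $\eta(\varepsilon)>0$, in time $2^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$.

The tolerance $\eta$ makes these notions independent of the low-order digits of the distances. Without it, a class could be easy merely because its distances take very many bits to write down.

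### Hardness

Almost-ETH [23] states that for no $\gamma>0$ can 3SAT on $n$ variables be decided deterministically in time $O(2^{n^{1-\gamma}})$. It is weaker than the original Exponential Time Hypothesis, which [23] reports as refuted. We use two of its consequences.

**Fact A** ([23], Theorem 1). *Assume Almost-ETH and fix $\gamma\in(0,1)$. No polynomial-time algorithm, given an $n$-vertex graph and $k\le n$, distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $2^{-(\log n)^{1-\gamma}}\binom k2$ edges.*

**Fact B** ([23], Lemma 4). *Assume Almost-ETH. For no $\gamma>0$ can 3SAT with $m$ clauses be decided in time $O(2^{m^{1-\gamma}})$.*

In a bipartite graph with named sides, a pair of vertices has one of four *types*: edge, left–right non-edge, left–left, or right–right. Applying the Ramsey theorem for ordered relational structures once for each type gives the following.

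**Fact C** ([24]). *For every finite bipartite graph $H$ and every $q$, there is a finite bipartite graph $H'$ with this property: every $q$-coloring of the vertex pairs of $H'$ has a side-preserving induced copy of $H$ in which the color of a pair depends only on its type.*

Given numbers $u,v,g,g'$, let $d_H$ assign these distances to the four types, in the order listed.

**Lemma 2.** *Suppose that $\alpha>1$ and $\dim_\alpha$ is unbounded on $\mathcal M$. Then there are positive $u,v,g,g'$, with $v\ge\alpha u$ and $g,g'\le2u$, such that for every finite bipartite $H$, $d_H$ is a metric belonging to every $\mathcal M_\eta$ with $\eta>0$.*

*Proof.* By Lemma 1(b), $\alpha<3$. Put $\Lambda=2/(\alpha-1)$. For a bipartite graph $H'$ with left side $L\neq\emptyset$, take α-shattered points indexed by $L\cup\{0\}$ in a member of $\mathcal M$. By Lemma 1(a), after scaling all radii lie in $[1,\Lambda]$. Map the left vertex $i$ to $x_i$, and map a right vertex with neighborhood $A$ to $y_{A\cup\{0\}}$. All images are within $2\Lambda$ of $x_0$, so their mutual distances are at most $4\Lambda$.

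Let $H_n$ be the disjoint union of all bipartite graphs on at most $n$ vertices. Take $H'$ from Fact C for $H_n$ and $\lfloor4\Lambda n\rfloor+1$ colors. Color a pair by the distance between its images, rounded down to a multiple of $1/n$. We obtain a map of $H_n$ whose distances are, according to type, within $1/n$ of four numbers in $[0,4\Lambda]$. Along a subsequence these numbers converge to some $u,v,g,g'$. Thus every $d_H$ is a limit of metrics pulled back from scaled members of $\mathcal M$. In particular it satisfies the triangle inequality.

A left vertex with both a neighbor and a non-neighbor on the right shows that $v\ge\alpha\max\{u,1\}>u$. The triangle inequality gives $v-u\le g,g'\le2u$. Hence all four numbers are positive, and convergence of the distances implies that the distortion tends to 1. ∎

A *transversal* of a partition consists of one vertex from each part.

**Lemma 3.** *Fix a rational $\theta\in(0,1/4)$. Given an $n$-vertex graph $J$ and $2/\theta^2\le k\le n$, one can compute in polynomial time an integer $p\ge1/\theta$, a graph $J'$, and a list of partitions of its vertices into $p$ nonempty parts, such that:*

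*(a) If $J$ has a $k$-clique, some listed partition has a transversal with at least $(1-3\theta)p^2$ ordered adjacent pairs.*

*(b) If every $k$ vertices of $J$ span at most $\frac{\theta^3}4\binom k2$ edges, then every set of at most $2p$ vertices of $J'$ has at most $\theta p^2$ ordered adjacent pairs.*

*Proof.* Let $p$ be the power of two in $(\theta k/2,\theta k]$. Identify the vertices with distinct elements of $\mathbb F_{2^\ell}$, where $n\le2^\ell<2n$. For each map $x\mapsto bx+b'$ over this field, partition the vertices by the first $\log_2p$ bits of their images. Form $J'$ by adding $p$ isolated vertices, and put one in each part.

For a random map, the images are uniform and pairwise independent. By Chebyshev's inequality, a given part misses a fixed $k$-clique with probability at most $p/k\le\theta$. So in some partition at least $(1-\theta)p$ parts meet the clique. This gives at least $(1-\theta)^2p^2-p\ge(1-3\theta)p^2$ ordered adjacent pairs. In case (b), we have $2p\le k$, so there are at most $\theta^3k^2/4\le\theta p^2$ such pairs. ∎

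**Theorem 1.** *Assume Almost-ETH.*

*(a) Every class $\mathcal M$ satisfies $\rho(\mathcal M)\ge(2+\alpha(\mathcal M))/3$.*

*(b) For rational $\alpha\in(1,2]$, Problem 1 has no polynomial-time approximation with constant ratio below $\alpha$ on metrics whose distinct points are at distance $1$ or $\alpha$. These metrics have $\dim_\alpha\le1$.*

*Proof.* All instances in this proof have $t=0$ and $\lambda=1$.

(a) Suppose that a ratio $1\le\rho<(2+\alpha(\mathcal M))/3$ is achieved on $\mathcal M_\eta$. Choose $1<\alpha<\alpha(\mathcal M)$ with $\rho<(2+\alpha)/3$ and apply Lemma 2. With $\bar g=(g+g')/2\le2u$,
$$\frac{\bar g+v}{\bar g+u}\ge\frac{2+\alpha}3>\rho.$$
Increase each of the four numbers by an amount in $[\zeta,2\zeta]$ so that it becomes rational. This preserves the triangle inequality. For small $\zeta>0$, all $d_H$ still lie in $\mathcal M_\eta$, and the quotient on the left still exceeds $\rho$.

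Take a partition from Lemma 3. Let $H$ have a left and a right copy of each vertex of $J'$, with opposite copies adjacent when their originals are. Use the metric $d_H$ and $2p$ skills, one for each part on each side. A team with $m$ adjacent left–right pairs has
$$SD=p(p-1)\bar g+p^2v-(v-u)m.$$
In case (a) of Lemma 3, some listed instance has a team with $SD\le p^2(\bar g+u+3\theta v)$. In case (b), every team in every listed instance has $SD\ge p^2(1-\theta)(\bar g+v)$. For a small constant $\theta$, the quotient of these bounds exceeds $\rho$. Running the algorithm on all listed instances therefore distinguishes the two cases. Inputs with bounded $k$ or $n$ can be decided by enumeration, so this contradicts Fact A.

(b) Use $J'$ itself, with distance $1$ on edges, distance $\alpha$ on non-edges, and one skill per part. A team with $m$ ordered adjacent pairs has $2SD=\alpha p(p-1)-(\alpha-1)m$. The two cases give $2SD\le(1+3\theta)p^2$ and $2SD\ge(\alpha-3\theta)p^2$, and we conclude as before.

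Finally, α-shattering in such a metric forces every $r_i<1$, so $y_A=x_i$ whenever $i\in A$. With two shattered points we would get $y_{\{1\}}=x_1=y_{\{1,2\}}=x_2$, which is impossible. ∎

A metric is *uniform* if all distinct points are at distance 1.

**Theorem 2.** *If $\mathcal M$ is not doubling, then every $\mathcal M_\eta$ with $\eta>0$ contains all finite uniform metrics. Under Almost-ETH, Problem 1 on uniform metrics has no $(1+\varepsilon)$-approximation running in time $2^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$.*

*Proof.* Choose points greedily in a ball of radius $2r$ that has no small cover by balls of radius $r$. This gives arbitrarily large sets whose distances lie in an interval $(r,4r]$. By Ramsey's theorem, they have arbitrarily large subsets whose distances agree within a factor $1+\eta$. This proves the first claim.

For the second, consider a graph with $n$ vertices in $k\ge3$ parts $V_1,\dots,V_k$, in which we seek a clique with one vertex in each part. Identify the vertices with distinct nonzero vectors of $\mathbb F_2^\ell$, where $W=2^\ell=O(n)$.

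The skills are the triples $(i,\{j,j'\},x)$ with $i,j,j'$ distinct indices and $x\in\mathbb F_2^\ell$. The experts are the edges between different parts. An edge between $V_i$ and $V_j$ has *type* $\{i,j\}$. Through its endpoint $u\in V_i$, it holds the skills $(i,\{j,j'\},x)$ for which
$$\langle u,x\rangle=\begin{cases}0&\text{if }j<j',\\1&\text{if }j>j'.\end{cases}$$
It holds the corresponding skills through its other endpoint. Each expert thus holds $L=(k-2)W$ skills, and $p=KL$ with $K=\binom k2$.

The skill sets of the edges of a $k$-clique partition the skills. In particular, if some skill has no holder, there is no clique. Otherwise, use the uniform metric with $t=0$ and $\lambda=1$. If a team gives $n_e$ skills to expert $e$, then
$$2SD=p^2-\sum_en_e^2=p^2-pL+\sum_en_e(L-n_e).$$
A clique gives $2SD=p^2-pL$.

Conversely, let $\varepsilon=1/(8kK^2)$ and suppose that $2SD\le(1+\varepsilon)(p^2-pL)$. Call $e$ *full* if $n_e>L-W/8$. The other experts together take at most $8\varepsilon p^2/W<L$ skills, so at least $K$ experts are full. Two full experts take more than $2L-W/4$ skills together, so they hold fewer than $W/4$ skills in common.

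Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence two experts of the same type hold at least $W/4$ common skills. So do experts of types $\{i,j\}$ and $\{i,j'\}$ with different endpoints in $V_i$. The full experts therefore have one edge of each type, with consistent endpoints. They form a clique.

A scheme as in the statement would thus decide the clique problem in time $2^{k^{O(1)}}n^{O(1)}$. Now split a 3SAT formula with $m$ clauses into $k=\lceil m^\gamma\rceil$ nearly equal groups. Let $V_i$ consist of the satisfying assignments to the variables of group $i$, and join consistent assignments. Then $n=2^{O(m^{1-\gamma})}$. For small constant $\gamma$, satisfiability is decided in time $2^{O(m^{1-\gamma})}$, contradicting Fact B. ∎

## 4 Algorithms

The plan is to guess an upper bound on the average distance from each expert to an unknown good team. Given such a bound, a linear program finds a comparable fractional team, which we then round.

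### 4.1 Rounding a Fractional Team

A *fractional team* $z$ has weights $z_{ie}\ge0$ for $e\in C_i$, with $\sum_ez_{ie}=1$ for each skill $i$. For signed measures on $X$, write $d(\sigma,\sigma')=\sum_{x,y}\sigma(x)\sigma'(y)d(x,y)$ and $d(\sigma,y)=\sum_x\sigma(x)d(x,y)$. Define
$$\nu_z(e)=\frac1p\sum_iz_{ie},\qquad Q(z)=d(\nu_z,\nu_z),\qquad PC(z)=\sum_{i,e}z_{ie}t(e).$$
A team satisfies $SD=p^2Q/2$. We therefore extend the combined cost by $ComCost(z)=(p-1)(1-\lambda)PC(z)+\lambda p^2Q(z)$.

**Lemma 4.** *Let $z$ be a fractional team in which any two experts with positive weight for the same skill are at distance at most $\ell$. In polynomial time one can find:*

*(a) a team $T$ with $PC(T)\le PC(z)$ and $Q(T)\le Q(z)+2\ell/p$;*

*(b) for given $\lambda$, a team $T$ with $ComCost(T)\le ComCost(z)$.*

*Proof.* An *exchange* moves weight between two experts $e,e'$ that have positive weight for the same skill. It changes $\nu_z$ by a multiple of $\sigma=\mathbf 1_e-\mathbf 1_{e'}$. Its *length* is $d(e,e')$. For two exchanges of lengths $\ell_1,\ell_2$, we have $d(\sigma_j,\sigma_j)=-2\ell_j$, and the triangle inequality gives
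$$|d(\sigma_1,\sigma_2)|\le2\min\{\ell_1,\ell_2\}\le2\sqrt{\ell_1\ell_2}.$$
So the form $d$ is negative semidefinite on their span, and $Q$ is concave along every combination of two exchanges.

(a) While $z$ has at least $p+2$ positive entries, it has two linearly independent exchanges. Some nonzero combination of them preserves $PC$. By concavity, one endpoint of the feasible segment in that direction has no larger $Q$. Moving there removes a positive entry.

At the end, at most one skill is fractional, and it is shared by two experts. Give it to the cheaper one. This changes $\nu_z$ by $m\sigma$ with $0\le m\le1/p$, and changes $Q$ by $2m\,d(\nu_z,\sigma)+m^2d(\sigma,\sigma)\le2\ell/p$.

(b) The combined cost is concave along a single exchange. Move to the better endpoint, and repeat until $z$ is integral.

Both procedures take at most $N$ steps. Each step multiplies the common denominator by an integer of length polynomial in $|I|$, so all numbers have polynomial length. ∎

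### 4.2 Estimating Distances from a Sample

A class of partial functions $f:X\to\{0,1,*\}$ *shatters* a set if every 0/1 pattern on that set is the restriction of a member. The next lemma combines the counting argument of [6] with standard symmetrization. We include the proof for completeness.

**Lemma 5.** *Suppose that $F$ shatters no set of more than $D$ points. Let $\hat\mu$ be the empirical distribution of $s\ge2/\delta^2$ independent samples from a distribution $\mu$ on $X$. The probability that some $f\in F$ has $\mu(f=1)>\hat\mu(f\ne0)+\delta$ is at most*
$$\beta(s)=2(2s+1)^{D\log_2(2s+1)}e^{-s\delta^2/8}.$$

*Proof.* Fix a sequence of $n$ points and view $F$ as a class on its positions. Let $\mathrm{sh}(F')$ count the sets of positions shattered by $F'\subseteq F$. For nonempty $F'$, this number lies between $1$ and $(n+1)^D$. Let $F'_0$ and $F'_1$ be the members with value 0 and 1 at a position $j$. Then
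$$\mathrm{sh}(F')\ge\mathrm{sh}(F'_0)+\mathrm{sh}(F'_1).$$
Indeed, neither subclass shatters a set containing $j$, and if both shatter $S$, then $F'$ shatters both $S$ and $S\cup\{j\}$.

Complete $f\in F$ to a 0/1 vector as follows. Start with $F'=F$ and scan the positions. At each, predict the bit $b$ with the larger $\mathrm{sh}(F'_b)$, taking 0 in a tie. If $f$ has value $1-b$ there, output $1-b$ and replace $F'$ by $F'_{1-b}$. Otherwise output $b$.

Each replacement retains $f$ and at least halves $\mathrm{sh}(F')$. So there are at most $D\log_2(n+1)$ replacements, and their positions determine the output. Hence at most $(n+1)^{D\log_2(n+1)}$ vectors suffice to complete all members of $F$.

Now suppose that the bad event holds for $f$, and draw a second sample with empirical distribution $\hat\mu'$. By Chebyshev's inequality, with probability at least $1/2$ we have $\hat\mu'(f=1)>\hat\mu(f\neq0)+\delta/2$. In that case the mean of the completion of $f$ on the second sample exceeds its mean on the first by more than $\delta/2$.

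Fix the $2s$ points, and independently swap the two points with each sample index with probability $1/2$. This preserves the joint distribution. By Hoeffding's inequality, a fixed vector has such an excess with probability at most $e^{-s\delta^2/8}$. A union bound over the completions finishes the proof. ∎

For the rest of Section 4, $1/\delta$ is a positive integer. Fix a team $T^*$ for the analysis, and put $\mu=\nu_{T^*}$ and $\Delta=d(\mu,\mu)$. Let $c$ be a member of $T^*$ minimizing $d(\mu,c)$. Write $a(x)=d(x,c)$ and $\bar a=d(\mu,c)$. Then $\bar a\le\Delta\le2\bar a$.

If $M$ is the largest value of $a$ on $T^*$, then $M/p\le\bar a\le M$. So the set
$$\mathcal R(c)=\{j\delta\,a(e)/p:\ e\in X,\ j=0,1,\dots,p/\delta\}$$
contains a number $R$ with
$$\bar a\le R\le(1+\delta)\bar a\le2\Delta.\tag{1}$$
Fix such an $R$. Call $y$ *inner* if $a(y)\le R/\delta$, and *outer* otherwise. Markov's inequality and the triangle inequality give
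$$\mu(\text{outer})\le\delta,\qquad d(\mu,y)\le R+a(y)\le d(\mu,y)+2R\quad(y\in X).\tag{2}$$

An *envelope* is a function $U$ with $U(y)\ge d(\mu,y)$ for every $y\in X$. Our candidates are built from
$$\psi_y(x)=\min\{\alpha d(x,y)-a(x),\ a(y)\}\in[-a(y),a(y)].$$
For $S=(x_1,\dots,x_s)\in X^s$, set
$$U_S(y)=\begin{cases}(1+\delta)R+2\delta a(y)+\dfrac1s\displaystyle\sum_{j=1}^s\psi_y(x_j)&\text{if $y$ is inner},\\[2mm] R+a(y)&\text{if $y$ is outer}.\end{cases}\tag{3}$$
This function can be computed from $c$, $R$ and $S$ without knowing $T^*$.

Let $D=\dim_\alpha(X)$. Take the least integer $s\ge4/\delta^2$ with $(2/\delta^2+1)\beta(s)<1/2$. Then
$$s=O\!\left(\frac{D+1}{\delta^2}\log^2\frac{D+2}\delta\right).\tag{4}$$

**Lemma 6.** *For some $S\in X^s$, the function $U_S$ is an envelope and $\mathbb E_\mu U_S\le\alpha\Delta+7\delta R$.*

*Proof.* If $R=0$, then $U_S=a=d(\mu,\cdot)$ and the claim holds. Let $R>0$, and draw the points of $S$ independently from $\mu$.

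*The envelope property.* For each of the $2/\delta^2+1$ multiples $b$ of $\delta R$ in $[-R/\delta,R/\delta]$, define
$$f_{y,b}(x)=\begin{cases}1&\text{if }d(x,y)>a(x)+b,\\0&\text{if }\alpha d(x,y)\le a(x)+b,\\ *&\text{otherwise.}\end{cases}$$
A set shattered by $\{f_{y,b}:y\in X\}$ is α-shattered with radii $(a(x)+b)/\alpha$. By Lemma 5, with probability greater than $1/2$,
$$\mu(f_{y,b}=1)\le\hat\mu(f_{y,b}\ne0)+\delta\quad\text{for all }y\text{ and }b.\tag{5}$$

Assume (5) and let $y$ be inner. Put $\varphi_y(x)=d(x,y)-a(x)\in[-a(y),a(y)]$. For $\xi\in[-a(y),a(y))$, round $\xi$ down to a multiple $b$ of $\delta R$. Since $b<a(y)$, the condition $f_{y,b}\neq0$ is equivalent to $\psi_y>b$. Thus
$$\mu(\varphi_y>\xi)\le\mu(\varphi_y>b)\le\hat\mu(\psi_y>b)+\delta\le\hat\mu(\psi_y+\delta R>\xi)+\delta.$$
Integrating over $\xi$ gives
$$\mathbb E_\mu\varphi_y\le\mathbb E_{\hat\mu}\psi_y+\delta R+2\delta a(y).$$
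Since $d(\mu,y)=\bar a+\mathbb E_\mu\varphi_y$ and $\bar a\le R$, we get $d(\mu,y)\le U_S(y)$. For outer $y$ this follows from (2).

*The mean of the envelope.* The function $h(x)=\sum_{y\text{ inner}}\mu(y)\psi_y(x)$ satisfies $|h|\le\bar a\le R$. By Chebyshev's inequality, with probability at least $3/4$,
$$\mathbb E_{\hat\mu}h\le\mathbb E_\mu h+\delta R.\tag{6}$$
Choose $S$ satisfying both (5) and (6). We have $\mathbb E_\mu\psi_y\le\alpha d(\mu,y)-\bar a$ and $R-\bar a\le\delta R$. Therefore
$$\begin{aligned}\sum_{y\text{ inner}}\mu(y)U_S(y)&\le\delta R+\sum_{y\text{ inner}}\mu(y)\big(\alpha d(\mu,y)+2\delta R+2\delta a(y)\big)\\&\le\alpha\sum_{y\text{ inner}}\mu(y)d(\mu,y)+5\delta R.\end{aligned}$$
By (2), the outer points contribute at most $\sum_{y\text{ outer}}\mu(y)d(\mu,y)+2\delta R$. Adding the two bounds proves the lemma. ∎

The uniform estimate (5) is needed in one direction only. The other direction concerns the single function $h$. This is why the factor $\alpha$ is lost only once.

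### 4.3 The Approximation Algorithm

The dimension $D$ can be computed in time $N^{O(D+1)}|I|^{O(1)}$. Each radius in Definition 2 can be decreased to a distance from $x_i$ to a point of $X$. So we can test $k=1,2,\dots$ by enumeration until the first failure.

**Algorithm 1.** Computing a Pareto List

**Input:** an instance, and rationals $\alpha\in[1,3]$ and $\varepsilon\in(0,1]$.
**Output:** a list $\mathcal L$ of teams.

1. Set $\delta=1/\lceil24/\varepsilon\rceil$ and $\mathcal L=\emptyset$. Compute $D$ and $s$.
2. Enumerate all $c\in X$, $R\in\mathcal R(c)$, $S\in X^s$ and $\Gamma\in\{0,\delta R,2\delta R,\dots,13R\}$, and all sets $Z$ of at most $1/\delta$ skill–expert pairs. For each choice, minimize $PC(z)$ over the fractional teams satisfying
$$d(\nu_z,y)\le U_S(y)\quad(y\in X),\qquad \mathbb E_{\nu_z}U_S\le\Gamma,$$
$$z_{ie}=1\ \text{ if }(i,e)\in Z,\qquad z_{ie}=0\ \text{ if }(i,e)\notin Z\text{ and }a(e)>\delta pR.$$
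If this linear program is feasible, round its solution by Lemma 4(a) and add the team to $\mathcal L$.
3. For each $c\in X$ and $M\in\{a(e):e\in X\}$, keep the experts with $a(e)\le M$. Give each the integer size $\lfloor p^2a(e)/M\rfloor$, or size 0 if $M=0$. For each attainable total size, which is at most $p^3$, add a cheapest team of that size to $\mathcal L$. These teams are found by dynamic programming over the skills.

**Theorem 3.** *For every instance, Algorithm 1 returns a $\min\{2,\alpha+\varepsilon\}$-list. With $D=\dim_\alpha(X)$, its running time is*
$$N^{O\left((D+1)\varepsilon^{-2}\log^2((D+2)/\varepsilon)\right)}\,|I|^{O(1)}.$$
*In particular, it approximates Problem 1 within $\min\{2,\alpha+\varepsilon\}$ for all $\lambda$ simultaneously.*

*Proof.* There are $N^{O(s)}$ iterations, so (4) gives the time bound.

Fix $T^*$, and choose $c$, $R$ and $S$ as in (1) and Lemma 6. Since $\mathbb E_\mu U_S\le3\cdot2R+7R=13R$, some enumerated $\Gamma$ satisfies
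$$\mathbb E_\mu U_S\le\Gamma\le\alpha\Delta+8\delta R.$$
Let $Z$ consist of the pairs of $T^*$ with $a(e)>\delta pR$. There are at most $1/\delta$ of them, because the values of $a$ on $T^*$ sum to at most $pR$.

For these choices $T^*$ is feasible. The computed solution $z$ therefore satisfies $PC(z)\le PC(T^*)$, and its constraints give
$$Q(z)=\sum_y\nu_z(y)\,d(\nu_z,y)\le\mathbb E_{\nu_z}U_S\le\Gamma.$$
Experts sharing a skill in $z$ are within $2\delta pR$ of each other. Lemma 4(a) thus gives a team $T$ with $PC(T)\le PC(T^*)$ and, by (1),
$$Q(T)\le\alpha\Delta+12\delta R\le(\alpha+24\delta)\Delta.$$
Hence $SD(T)\le(\alpha+\varepsilon)SD(T^*)$.

For the factor 2, consider Step 3 with the same $c$ and with $M$ the largest value of $a$ on $T^*$. It lists a team $T=(e_1,\dots,e_p)$ with the same total size as $T^*$ and no greater personnel cost. Then $\sum_ia(e_i)\le p\bar a+M/p\le(p+1)\bar a$. By the triangle inequality,
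$$SD(T)\le(p-1)\sum_ia(e_i)\le p^2\bar a\le p^2\Delta=2SD(T^*).\qquad∎$$

### 4.4 A Faster Algorithm for Doubling Metrics

In a doubling metric, an envelope can be specified by its values on a small net. No sample then has to be enumerated.

**Theorem 4.** *Suppose that $X$ embeds with distortion 2 in a space with doubling constant $\kappa\ge2$. For $\varepsilon\in(0,1]$, Problem 1 has a $(1+\varepsilon)$-approximation running in time $2^{(2/\varepsilon)^{O(\log\kappa)}}|I|^{O(1)}$.*

*Proof.* Put $\delta=1/\lceil10/\varepsilon\rceil$, and enumerate $c\in X$ and $R\in\mathcal R(c)$. If $R=0$, use $U=a$. Otherwise, choose a maximal set $Y$ of inner points with mutual distances greater than $\delta R$. Repeated use of the doubling property gives $|Y|\le(2/\delta)^{O(\log\kappa)}$.

For each $w\in Y$, enumerate a multiple $\omega_w$ of $\delta R$ in $[a(w)-R,\,a(w)+2R]$. There are $O(1/\delta)^{|Y|}$ joint choices. For each, set
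$$U(y)=\min\Big\{R+a(y),\ \min_{w\in Y}\big(\omega_w+d(w,y)\big)\Big\}.$$
For every $U$, minimize
$$(p-1)(1-\lambda)PC(z)+\lambda p^2\,\mathbb E_{\nu_z}U$$
over the fractional teams with $d(\nu_z,y)\le U(y)$ for all $y$. This objective is at least $ComCost(z)$ at every feasible $z$. Round each solution by Lemma 4(b), and return the best team found.

Let $T^*$ be optimal and take $c,R$ as in (1). If $R=0$, then $U=d(\mu,\cdot)$. Otherwise, consider the choice in which $\omega_w$ is $d(\mu,w)$ rounded up. The function $d(\mu,\cdot)$ is 1-Lipschitz. Together with (2), this shows that $U$ is an envelope and that $U(y)\le d(\mu,y)+3\delta R$ for inner $y$. In both cases, (1) and (2) give
$$\mathbb E_\mu U\le\Delta+5\delta R\le(1+\varepsilon)\Delta.$$
So $T^*$ is feasible, with objective value at most $(1+\varepsilon)ComCost(T^*)$. ∎

## 5 Results for Classes of Networks

### 5.1 The Classification

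**Theorem 5.** *Every class $\mathcal M$ satisfies $\rho(\mathcal M)\le\min\{2,\alpha(\mathcal M)\}$. Under Almost-ETH,*
$$\frac{2+\alpha(\mathcal M)}3\le\rho(\mathcal M)\le\min\{2,\alpha(\mathcal M)\},$$
*and the following hold:*

*(a) $\mathcal M$ has a robust PTAS if and only if $\dim_\alpha$ is bounded on $\mathcal M$ for each $\alpha>1$.*

*(b) $\mathcal M$ has a robust fast scheme if and only if it is doubling.*

*Both "if" statements are unconditional.*

*Proof.* Theorem 3 with $\alpha=3$ gives the ratio 2 in polynomial time, by Lemma 1(b). If $\alpha>\alpha(\mathcal M)$, then Lemma 1(c) bounds $\dim_{(1+\eta)\alpha}$ on $\mathcal M_\eta$. When $\alpha(\mathcal M)<2$, Theorem 3 therefore gives polynomial-time ratios arbitrarily close to $\alpha(\mathcal M)$. The lower bound is Theorem 1(a), and the two bounds imply (a). Part (b) follows from Theorems 2 and 4. ∎

### 5.2 Examples

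A metric has *negative type* if its points can be placed in a Hilbert space so that $d(x,y)=\|x-y\|^2$. This includes all $\ell_1$ and $\ell_2$ metrics [13].

**Lemma 7.**
*(a) The metric of a nonnegatively weighted graph with no $K_h$ minor, $h\ge3$, has $\dim_1\le h-1$.*
*(b) A metric of negative type has $\dim_\alpha\le1+25/(\alpha-1)^2$ for every $\alpha>1$.*

*Proof.* (a) The balls of an unweighted $K_h$-minor-free graph shatter no set of $h$ vertices [10,12]. Given 1-shattered points, increase the radii slightly so that all inequalities are strict. Perturb the weights and radii to positive rationals, scale them to integers, and subdivide the edges into unit edges. Let $r=\max_ir_i$, and attach to $x_i$ a path of length $r-r_i$. These operations create no $K_h$ minor. The balls of radius $r$ around the witnesses shatter the ends of the paths.

(b) Let $x_0,\dots,x_k$ be α-shattered, with $k\ge1$ and $r_0$ the smallest radius. By Lemma 1(a) we may scale so that $r_0=1$. Place $x_0$ at the origin. For $\sigma\in\{\pm1\}^k$, let $y_\sigma$ be the witness of $\{0\}\cup\{i:\sigma_i=-1\}$. Then $\|y_\sigma\|^2\le1$. The triangle inequality for $d$ gives $\|y_\sigma-y_{-\sigma}\|^2\le2$ and $\|x_i\|^2\le2r_i$. Expanding the squared norms,
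$$k(\alpha-1)<\sum_{i=1}^k\frac{\sigma_i}{r_i}\big(d(x_i,y_\sigma)-d(x_i,y_{-\sigma})\big)\le\Big|\sum_{i=1}^k\frac{\sigma_i}{r_i}\Big|+2\sqrt2\,\Big\|\sum_{i=1}^k\frac{\sigma_ix_i}{r_i}\Big\|.$$
For uniformly random $\sigma$, the right side has mean at most $\sqrt k+2\sqrt2\sqrt{2k}=5\sqrt k$. Hence $k<25/(\alpha-1)^2$. ∎

Theorem 3 thus computes a $(1+\varepsilon)$-list in polynomial time in both cases, for fixed $h$ and $\varepsilon$. By Lemma 1(c), it also computes a $(\gamma+\varepsilon)$-list in polynomial time for metrics that embed in such spaces with distortion $\gamma$. The algorithm does not need to know the embedding.

**Corollary 1.** *Let $\mathcal M$ consist of the metrics obtained from a family of connected graphs by assigning arbitrary nonnegative edge weights. If the family excludes some $K_h$ as a minor, then $\rho(\mathcal M)=1$. Otherwise, under Almost-ETH, $\rho(\mathcal M)=2$.*

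*Proof.* The first statement follows from Lemma 7(a) and Theorem 5. For the second, any metric on $n$ points can be realized in a graph with a $K_n$ minor. Put weight zero inside the branch sets, the prescribed distance on one edge between each two branch sets, and a large weight on all other edges. Now apply Theorem 1(b) with $\alpha=2$ and the upper bound of Theorem 5. ∎

Under Almost-ETH, all three cases of the classification occur. Euclidean space of fixed dimension has a robust fast scheme. Trees have a robust PTAS but no robust fast scheme, because stars are not doubling. General networks have neither.

## 6 Conclusions

The factor 2 of Kargar, An and Zihayat can be replaced by $\min\{2,\alpha+\varepsilon\}$, in polynomial time whenever $\varepsilon$ is fixed and the α-gap dimension is bounded. The guarantee holds along the entire Pareto frontier, with no increase in personnel cost. Under Almost-ETH, the dependence on $\alpha$ is optimal, and the gap dimension identifies exactly the classes of metrics with a robust PTAS. For a general class with $\alpha(\mathcal M)>1$, we have determined $\rho(\mathcal M)-1$ only within a factor of 3. Its exact value remains open.
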